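# Sufficient Material in Fog of War Chess

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Fog of War chess, a player sees only the squares to which his own men can move. We ask which pawnless armies beat a lone king whose starting square is known, with the draw rules ignored. On the standard board, with all men starting on their home squares, we show that every army that forces mate in classical chess wins with probability one. This includes two bishops, and bishop and knight. Two bishops and a knight even guarantee the win.

We then turn to large boards, where the army starts on the first rank and the lone king on any unattacked square far enough from that rank. Here we decide for all armies but four whether they guarantee a win: they do exactly if they contain a queen, a rook, or bishops of both colours. The four remaining armies win with probability one.

## 1 Introduction

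Fog of War chess, or Dark chess, is a chess variant in which the opponent's men are hidden unless they can be captured. It is widely played online, and Zhang and Sandholm recently built a program of superhuman strength for it [8]. Its theory, however, still lacks what every primer on classical chess provides: a list of the material that suffices against a lone king.

Gehnen and Stannat [6] began this list. On the 8×8 board, they showed that a queen or two rooks guarantee a win from every known starting position, and that a single rook does not. Their first open question concerns bishops, knights, and combinations of several pieces.

The same endgames have been studied in Kriegspiel, where a referee announces checks and rejects illegal moves. Ferguson gave randomized strategies for bishop and knight [4] and for two bishops [5], and Ciancarini and Favini computed tablebases [3]. These strategies do not carry over, since a king's step that the referee would merely reject loses the game in the fog. Our setting is also related to pursuit games in which the evader has local vision [7].

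We prove two main results. Both assume that there are no draw rules and that White knows where Black's king starts.

- **The standard board (Theorem 14).** Let all men start on their home squares. White wins with probability one if he has a queen, a rook, two bishops, or a bishop and a knight. These are exactly the armies that force mate in classical chess. With two bishops and a knight, he can guarantee the win.
- **Large boards (Theorem 17).** Take any pawnless army, promoted pieces included, and arrange it in any way on the first rank. Let Black's king start on any unattacked square sufficiently far from that rank. With four possible exceptions, White can guarantee a win if and only if he has a queen, a rook, or bishops of both colours. The possible exceptions are a single queen, a single rook, rook and bishop, and the bishop pair. They win with probability one.

Unlike the winning results in [6], ours do not cover every starting position.

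Several ideas are borrowed. Sweeping sideways until Black is seen, and then gaining a line, comes from the queen strategy in [6]. Confining a king with two adjacent bishops is classical technique. Choosing uniformly among riskless moves is a standard tool for games with signals [2]. Our counting argument for Black follows the lower bounds for lions clearing a grid [1].

Sections 2 to 4 treat the minor pieces, and Section 5 the major pieces. Section 6 combines them, and Section 7 lists what remains open.

### 1.1 Rules

We play on an n×n board with the rules of [6].

- The men move as in classical chess. White starts, and passing is not allowed.
- After every move, each player sees the squares to which his men can move. In particular, a lone king sees only its neighbouring squares.
- There is no check and no stalemate. The player who captures the opposing king wins.
- There are no draws by repetition or by the fifty-move rule.

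Black has only his king. White has a king and an *army*, which is a finite collection of queens and rooks (*major pieces*) and bishops and knights (*minor pieces*).

White *guarantees a win* if he has a deterministic strategy that captures the king against every sequence of Black moves. He *wins with probability one* if he has a randomized strategy that does so with probability one against every Black strategy.

White always captures the king when he can, and we do not repeat this. Hence Black loses if he steps onto an attacked square or takes a guarded piece.

### 1.2 Notation

We write (x,y) for the square on file x and rank y, and we often shift or reflect the coordinates. On the standard board, we also use the names A1 to H8. The *distance* between two squares is the number of king steps between them.

The *cloud* is the set of squares on which Black may stand, as far as White knows, when White is to move and cannot capture. No square of the cloud is attacked. A White move is *safe* if afterwards no square of this cloud is adjacent to his king or to an unguarded piece. After the move, White sees Black exactly if Black's square is now attacked.

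Pieces that a strategy does not use are *spare*. They are exempt from the definition of safety.

A *scheme* for White consists of finitely many states, each with a position and a nonempty set of safe *permitted* moves. The next state depends on the move and on what White sees. A *situation* is a reachable state with White to move, together with Black's square and the remaining spare pieces. A deterministic Black strategy from a situation is *evasive* if it avoids capture against every sequence of permitted moves.

**Lemma 1.** *If no situation of a scheme has an evasive strategy, then White wins with probability one by always choosing uniformly among the permitted moves.*

*Proof.* Fix a situation. For each T, Black has finitely many deterministic strategies for the next T moves. If for every T one of them survived all permitted sequences of length T, König's lemma would give an evasive strategy.

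There are finitely many situations. So there is a single T such that, from every situation, every deterministic strategy loses to some permitted sequence of length at most T. White plays this sequence with probability at least some fixed p > 0. Black therefore survives jT moves with probability at most (1−p)^j. For a randomized Black strategy, we condition on its random choices. ∎

We will use one observation repeatedly. If two permitted sequences look the same to Black, an evasive strategy answers both with the same move. The target of that move must be unattacked in both cases.

## 2 Bishop, Knight and King vs. King

In classical chess, this mate needs an active king. In the fog, we place White's king in the centre of the 8×8 board and never move him again. Black may try to stay close and watch the two pieces, so the proof has three stages:

1. White drives Black out of sight of the pieces.
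2. White prevents him from returning.
3. White captures the king, which now sees nothing.

Spare pieces may stand on the first rank. They never move, and they obstruct none of the moves and attacks below.

### 2.1 Preparing Observations

White's king stands on D4, D5, E4 or E5, which we call (0,0). Every square has distance at most 4 from him. The squares at distance 1 form the *ring*, those at distance 2 are *near*, and those at distance 3 or 4 are *far*. A square (x,y) is *odd* or *even* according to x+y. We assume that the bishop moves on odd squares.

The scheme consists of the positions in which

- the bishop is on (±1,0) or (0,±1), and
- the knight is on the ring, or on an odd near square guarded by the bishop.

Every move between two such positions is permitted. These moves are safe wherever Black is. A *ring position* has both pieces on the ring, so Black cannot see them from a far square.

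On the ring, the knight moves along the cycle

(1,1), (−1,0), (1,−1), (0,1), (−1,−1), (1,0), (−1,1), (0,−1).

Whenever it is on a corner of the ring, the bishop can step out of its way. So White can bring the knight to any ring square and keep it there by making bishop moves.

A bishop on (1,0) attacks (2,±1) and (−1,±2), unless the knight blocks it. This gives the following *fork property*: if the knight is on a corner of the ring, the bishop has two permitted moves, and every odd near square is attacked after one of them.

For the rest of the section, suppose that Black follows an evasive strategy. His *blind walk* from a given moment is the sequence of squares he visits if he sees neither of the two pieces from then on.

### 2.2 Stage 1: Driving the Black king away

**Lemma 2.** *Up to symmetry, White can reach a turn of his at which the knight is on (1,1), the bishop is on (1,0), and Black is on a far square.*

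*Proof.* White brings the knight to (1,1). We first show that he can keep Black off the odd near squares by bishop moves. Say that the bishop's two destinations are (±1,0).

- If Black is adjacent to neither, he cannot tell the two moves apart. By the fork property, he answers neither with an odd near square.
- If Black is on (2,0), the move to (1,0) attacks (2,±1).
- If Black is on (2,±1), the move to (−1,0) attacks (1,±2), his only odd near neighbour.

The remaining cases are symmetric. No two even near squares are adjacent, so Black is far after at most two such moves. If the bishop is then on (1,0) or (0,1), we are done.

Otherwise, we may assume that it is on (−1,0). Black's next move is the same after every move to a ring position. It does not go to an odd near square. It does not go to (−2,0) either, which the knight could attack from (0,−1).

White moves the bishop to (0,1). If Black stays far, we are done. If not, he is on an even near square other than (−2,0). The bishop then moves to (1,0), and by the first two cases above Black moves to a far square. ∎

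### 2.3 Stage 2: Keeping the Black king away

**Lemma 3.** *White can reach a ring position in which Black is far and his entire blind walk is far.*

*Proof.* Start from Lemma 2, and suppose that the blind walk enters a near square z. White shuttles the bishop between (1,0) and (0,1) until the first such entry is Black's next move. By symmetry, we may assume that the bishop is then on (1,0).

The two bishop moves attack all odd near squares. The knight attacks (0,±2) and (−2,±2) from (−1,0), and it attacks (±2,0) and (±2,−2) from (0,−1). This leaves z = (2,2).

Now consider all sequences of ring positions that begin with a knight move and in which the knight never returns to (1,1). The only ring square visible from (2,2) is (1,1). So Black follows his blind walk against all these sequences, as long as he is far or on (2,2).

Suppose that the walk first reaches another near square z′ at move j ≥ 2. Then one of these sequences attacks z′ at move j:

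- If z′ is even, the knight goes to (−1,0) or (0,−1) and stays there.
- If z′ is odd and j = 2, then z′ is (2,1) or (1,2). The knight goes to (−1,0), and the bishop goes to (0,−1) or (0,1), respectively.
- If z′ is odd and j ≥ 3, the knight goes via (−1,0) to (1,−1). The bishop makes the other j−2 moves, and the last one is chosen by the fork property.

Hence (2,2) is the only near square of the walk. But the knight can also go via (−1,0) and (1,−1) to (0,1) and stay there. It then attacks (2,2) from move 3 on. So the walk is far from move 3 on, and White plays these three knight moves. ∎

### 2.4 Stage 3: Capturing the Black king

**Lemma 4.** *The scheme has no evasive strategy.*

*Proof.* Start from Lemma 3. Black follows his blind walk as long as White uses ring positions. If White can keep a square under attack forever without being seen, the walk visits that square only finitely often.

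The knight attacks (3,0) and (3,2) from (1,1), and (3,1) from (1,0). By symmetry, the walk eventually uses only the squares (±3,±3) and squares at distance 4. White waits until then. From now on, Black cannot see any near square either.

White can keep the knight on (2,1), while the bishop guards it alternately from (1,0) and (0,−1). There it attacks (3,3), (4,0) and (4,2). With the knight on a corner of the ring, the same bishop moves keep (4,3) under attack.

So the walk eventually uses only (4,1), (4,4) and their symmetric images. No two of these squares are adjacent, a contradiction. ∎

**Corollary 5.** *On the 8×8 board, let White's king be on a central square, his bishop horizontally or vertically next to him, and his knight adjacent to him. Then White wins with probability one, even if he does not know where Black's king is.*

## 3 Two Bishops and King vs. King

As in classical chess, two bishops on adjacent diagonals form a barrier. When a bishop advances this barrier, however, Black can step across it. We let White keep one barrier fixed and sweep with a second one, which he rebuilds whenever Black may have crossed it.

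### 3.1 Preparing Observations

We call the diagonals with constant x+y *levels* and those with constant y−x *lanes*. We write [v,u] for the square on lane v and level u, shifted so that v and u have the same parity. A king moves by [±1,±1], [±2,0] or [0,±2]. A knight moves by [±1,±3] or [±3,±1].

A *wall* consists of a *rear bishop* on level 0 and a *front bishop* on level 1. The cloud lies on levels at least 2, and all other White men are *behind* the wall, on levels at most −1. A wall has three properties:

- Black cannot pass it without capturing a bishop.
- No square behind it is adjacent to the cloud.
- The rear bishop needs no guard while it stands still, since it attacks its only neighbour on level 2.

A *gate* is a wall with the rear bishop on [0,0], the front bishop on [−1,1], and the cloud on lanes at least 1, or the mirror image of this. No square of the cloud is then adjacent to a White man. So Black sees nothing, and White can move at leisure behind the wall.

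```
8  . . x x x x x x
7  . . . x x x x .
6  . . . . x x . .
5  . . . . . . . .
4  . . . K B B . .
   A B C D E F G H
```

*Figure 1: A gate. The rear bishop is on E4 = [0,0], the front bishop on F4 = [−1,1], and the king on D4 = [1,−1]. The crosses mark the cloud.*

A wall is *high* if, up to a symmetry of the board, level 0 is a diagonal x+y = s with s ≥ n+1. For a high wall there are numbers a and b such that

(∗) a square [v,u] with u ≥ 0 is on the board exactly if u−v ≤ a and u+v ≤ b.

Moreover, [v,−1] is on the board whenever [v,1] is. A gate with a nonempty cloud has a ≥ 2 and b ≥ 4. So the squares [1,1], [±2,0], [±1,−1] and [3,−1] exist.

In this section and the next, every gate is high or has at least ten squares of its levels on each side. The board is either the standard board without spare pieces, or a large board with all spare pieces at least 20 levels behind the wall.

**Lemma 6 (Regrouping).** *Let White have a wall, and let the cloud lie within w lanes of lane c. Suppose that level 1 has a square at least w+4 lanes from c. Then White safely forms a gate by moving the front bishop to this square, and then the rear bishop next to it on the side of c.*

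*Proof.* Say that the square is on lane f ≤ c−w−4, so the rear bishop goes to lane f+1. The neighbours of these two squares on levels at least 2 have lanes at most c−w−3. Black moves once between the two moves, so he stays on lanes at least c−w−2. ∎

### 3.2 Sweeping along the wall

The scheme has three kinds of states, their mirror images, and the intermediate states of regrouping.

1. **Gate.** The king may move to any free adjacent square behind the wall. If he is on [1,−1], the front bishop may *push* to [1,1]. If Black is not seen, this gives a half-step. If he is seen, White regroups.
2. **Half-step.** The bishops are on [0,0] and [1,1], the king is on [1,−1], and the cloud is on lanes at least 2. The front bishop may return to [−1,1], which restores the gate. Alternatively, the rear bishop may move to [2,0]. If Black is not seen, this gives the gate two lanes further. If he is seen, it gives an alarm.
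3. **Alarm.** The rear bishop is on [2,0], and Black has just left lane 2 for lane 0, 3 or 4. White may regroup. He may also move the rear bishop back to [0,0]. If Black is not seen, this gives the half-step again. If he is seen, it gives the mirror image of an alarm.

The king on [1,−1] guards [0,0], [1,1] and [2,0], so all these moves are safe.

Regrouping uses Lemma 6 with w = 2, where c is the lane on which Black was seen. At a high wall, White uses the end of level 1 that is farther from c. This end is far enough whenever level 1 has at least seven squares.

**Lemma 7.** *Assume that regrouping is always possible. From a gate, and against an evasive strategy, White can reach the gate two lanes further.*

*Proof.* Let b₁, b₂, … be Black's squares at White's turns if White makes only king moves. The king can walk around triangles, so he can be on [1,−1] at any sufficiently late turn t. We consider only such turns. Black notices a push at turn t only if b_t is [1,3] or [2,2].

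We first reach a half-step in which Black is not on [2,2]. If some b_t is [2,2], White pushes at that turn. Black is not seen and has to leave the square.

Now suppose that no b_t is [2,2]. If all b_t were on lane 1, White could push when b_t ≠ [1,3]. Black would not notice, move along lane 1, and be captured. So some b_t is not on lane 1, and White pushes then. Neither player sees the other, and Black moves to b_{t+1} ≠ [2,2].

If Black is now on a lane at least 3, moving the rear bishop to [2,0] completes the step. Otherwise, he is on [2,h] with h ≥ 4 and cannot distinguish White's two permitted moves. After one of them lane 0 is attacked, and after the other lanes 1 and 2 are. So his answer to both is [3,h±1] or [4,h].

White moves the rear bishop to [2,0], which causes an alarm. From his new square, Black again cannot distinguish White's two options. The first move of regrouping leaves lane 2 attacked, and moving the rear bishop back leaves lane 1 attacked. So his answer to both is on a lane at least 3. White moves the rear bishop back to [0,0] and then to [2,0] again. Neither move sees Black, and the next gate is reached. ∎

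White can reach a gate from every state, and a gate cannot advance forever. So there is no evasive strategy, and Lemma 1 applies.

**Corollary 8.** *From a high gate whose level 1 has at least seven squares, king and two bishops win with probability one.*

## 4 Two Bishops, a Third Minor Piece and King vs. King

With a third piece, White no longer needs chance. Whenever Black manages to cross the sweeping barrier, White raises the wall. If the third piece is a bishop, we require it to have the colour of the front bishop.

A knight can travel between any two squares that we use behind the wall, even while the king stays on level −1. On the standard board, moves that lower its level lead into the corner rectangle A1–D3, on which the knight's graph is connected. On a large board, it has a free strip of almost 20 levels.

**Lemma 9.** *From a gate, White can safely force a capture or one of the following:*

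1. *the gate two lanes further, or*
2. *a wall one or two levels higher, whose front bishop is guarded by the third piece, with the cloud within six lanes of a known lane.*

*The requirement on the colour of a third bishop is preserved.*

*Proof.* White first brings the king to [1,−1].

**Case 1: The third piece is a knight.**

*Advancing the front bishop.* Suppose that [−2,2] is off the board. By (∗), so is every [−1,h] with h ≥ 3. White moves the front bishop to [1,1], and Black cannot cross to lane −1.

Otherwise, the knight goes via [−1,−1] to [−2,2]. This square is not adjacent to the cloud and blocks neither bishop. The knight attacks [1,3] and [−1,5]. Now the front bishop moves to [1,1]. Black can cross only from [1,h] to [−1,h]. The knight excludes h = 3 and prevents the crossing for h = 5.

If Black is seen on [1,h] with h ≥ 7, he moves to a level at least 6. White safely moves the rear bishop to [0,2], and Black moves to a level at least 4. The knight returns to [−1,−1], which clears level 2 and guards [0,2]. This is outcome 2.

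*Advancing the rear bishop.* In all other cases, the cloud is on lanes at least 2 and the king guards the front bishop. The knight returns behind the wall if necessary and goes to [3,−1], where it attacks [2,2]. Then the rear bishop moves to [2,0].

If Black is not on lane 2, we have outcome 1. Otherwise, he is on a level at least 4 and moves to a level at least 3. The rear bishop moves to [2,2], guarded by the knight. This is outcome 2.

**Case 2: The third piece is a bishop.**

White places it on [−1,−1] and moves the front bishop to [1,1]. Lanes −1, 0 and 1 are attacked, so the cloud is on lanes at least 2.

*Suppose that [−1,3] is off the board.* By (∗), so are [−2,2] and every [0,h] with h ≥ 4. White moves the rear bishop to [2,0]. Black can cross only to [0,2], and every move from there loses. A waiting move with the third bishop gives outcome 1.

*Suppose that [−1,3] is on the board.* The third bishop moves there, which is safe, and then to [1,3]. The bishops on [1,1] and [1,3] guard each other and attack levels 1 and 3 and lane 1.

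We first note what happens if the rear bishop, standing on [c,0], sees Black on [c,h] with h ≥ 4. Black has to leave lane c and cannot use level 3, so he stays on a level at least 4. Then the rear bishop safely moves to [c,2]. Levels 2 and 3 form a wall, and the bishop on [1,1] becomes the third piece. This is outcome 2.

White now moves the rear bishop to [2,0]. If Black is not on lane 2, the cloud is on lanes at least 3. By the previous paragraph, it remains to consider Black being seen on [2,2]. He moves to [0,2] or [4,2], and White continues as follows.

1. The rear bishop moves to [−2,0], which is adjacent to neither square. Black moves to [0,4], [2,2], [4,4] or [6,2].
2. The rear bishop moves to [0,0]. If Black is on [0,4], we get outcome 2. Otherwise, he moves to [2,4] or to a lane at least 3.
3. The rear bishop moves to [2,0]. If Black is on [2,4], we get outcome 2. Otherwise, the cloud is on lanes at least 3.

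Once the cloud is on lanes at least 3, the third bishop returns via [−1,3] to [−1,−1]. This is outcome 1. ∎

**Corollary 10.** *From a high gate, White guarantees a win with the third piece.*

*Proof.* After outcome 2, we renumber the levels. Let [f,1] be the square of level 1 with the smallest lane. While the third piece guards the front bishop, the king walks to [f,−1]. This square is free: a guarding knight is on level −2, and a guarding bishop is not on lane f because the old square [−1,3] exists.

The front bishop then moves to [f,1] and the rear bishop to [f+1,0], unless they are there already. The king guards both squares. By (∗), no square on a level at least 2 has a lane below f+1. So White has a gate again.

A gate can advance only finitely often along one wall, and the wall can rise only finitely often. ∎

## 5 Major Pieces and King vs. King

A rook confines a king by itself, as in classical chess. Every strategy for a rook in this section also works for a queen, since additional attacks only shrink the cloud.

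### 5.1 Without a helper

**Lemma 11.** *Let a major piece be alone on rank r, with White's king adjacent to it on rank r−1, all spare pieces below him, and Black above rank r. Then White wins with probability one.*

*Proof.* We permit all moves along these two ranks that keep the king and the piece adjacent. They are safe, and Black never sees the king.

Suppose that Black has an evasive strategy. Let the piece be on file x and Black, say, to its right. White shuttles his king between files x and x+1.

If Black stayed on file x+1 forever, then at some turn he would be above rank r+1. White could move the piece to file x+1 unnoticed, and Black would make the same move along that file and be captured. So at some turn Black is to the right of file x+1, and White moves the piece to file x+1 then. This cannot be repeated forever. Hence there is no evasive strategy, and Lemma 1 applies. ∎

### 5.2 With helpers

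Let n ≥ 250, and let all spare pieces be on the first rank. A *post* is a position with the following properties, up to a left-right reflection:

- A major piece is on (0,0), with at least eight files to its left and nine ranks below it.
- The cloud lies in the quadrant x ≥ 1, y ≥ 1.
- All other White men are in the *free zone*, where x ≤ −1 or y ≤ −1, and the king is adjacent to (0,0).

While the piece is guarded, White can rearrange his men in the free zone at leisure.

We say that White *gains a rank* if the major piece stands safely on a higher rank, all his other men are below it, and the cloud is above it and within six files of it.

**Lemma 12.** *Let White have two major pieces, a queen and a bishop, a major piece and a knight, or a rook and two bishops. From a post, he can safely force a capture, a post one file further right, a post one rank higher, or the gain of a rank.*

*Proof.* Except in Case 1, White prepares a *push* of the major piece to (1,0). The push *succeeds* if Black is afterwards known to be on the files x ≥ 2. If necessary, the king then steps to (0,1), which gives the next post. So we only have to consider Black being seen on a square (1,h).

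**Case 1: Two major pieces.** The king goes to (0,−1) and the second piece to (−1,1). Black must move to a rank at least 2. The first piece moves to (0,1), guarded by the second, and the king moves to (0,0). This is the familiar staircase, which is also used in [6].

**Case 2: Queen and bishop.** The king goes to (0,−1). The bishop goes to (−1,−1) or (−2,−1), depending on its colour. After the push, Black cannot move from file 1 to rank 1, as the queen attacks (0,1), (1,1) and (2,1). She gains a rank by moving to (1,1) or (0,1), whichever the bishop guards.

**Case 3: Rook and two bishops, both of the colour of (0,0).** The king goes to (0,−1), and the bishops go to (−1,1) and (−1,−1). After the push, they attack (0,2) and (2,2). So Black moves from file 1 to (0,1), to (2,1), or to a rank at least 3.

The bishop on (−1,1) moves to (1,−1), where it attacks (−1,1) and (3,1). Black's next move therefore cannot end on rank 1. The rook gains a rank on (1,1), guarded from (−1,−1).

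In the remaining cases, a minor piece can guard (1,0) from rank −1. If rank 1 is the last rank, White arranges this and puts the king on (−1,1). The king attacks (0,1), so the push succeeds. From now on, we assume that rank 2 exists.

**Case 4: Rook and two bishops, both of the colour of (1,0).** The king goes to (−1,1), and the bishops go to (−1,2) and (−2,−1). The bishops guard (1,0) and attack (0,3), (1,2), (1,4) and (2,3). So h is neither 2 nor 4. For h = 1 the push succeeds, as the king attacks (0,1) and (0,2).

For h = 3, Black moves to (0,4), (2,2) or (2,4), and the rook returns to (0,0). Suppose that Black is not seen on (0,4). After his next move, he is on neither (2,2) nor (2,4). These are the only unattacked neighbours of (1,3). White waits by moving the bishop from (−2,−1) to (−3,−2), and Black cannot answer with (1,3). White pushes again, and this time h ≠ 3.

Two sightings remain: (1,h) with h ≥ 5, and (0,4) with the rook on (0,0). In both, White moves the bishop from (−1,2) to (−4,−1), then the rook one square up, and then the king to (0,0).

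- After the first sighting, Black is on a rank at least 3 when the rook moves, and on a rank at least 2 when the king moves.
- After the second, the king guards the rook throughout. He also attacks (−1,2) and (−2,2), so Black cannot reach the blocked part of rank 1 within his three moves.

Hence White gains a rank.

In the last two cases, the king stands on (−1,2) and controls all squares with −2 ≤ x ≤ 0 and 1 ≤ y ≤ 3. So the push succeeds if h ≤ 2, or if rank 4 does not exist. If Black does cross to file 0, he is on a rank at least 4 after each of his first three moves, as long as the king stays and the rook remains on file 1.

Hence, if the rook answers the sighting by moving to (1,1), White has time for one further move. The king can then *return* via (0,1) to (0,0) before Black reaches the blocked part of rank 1.

**Case 5: Rook and bishops of both colours.** The bishops go to (−1,−1) and (0,−1), where they guard (0,0) and (1,0). Then the king goes to (−1,2). If h ≥ 3, Black moves to a rank at least 2. The rook moves to (1,1), guarded from (−1,−1), and the king returns.

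**Case 6: Major piece and knight.** The knight goes to (0,−1). It attacks (1,1), the only square of the quadrant adjacent to the rook, so the king can go to (−1,2). The knight moves to (−1,1), which is safe because (1,1) is not in the cloud. White pushes at once. The knight guards (1,0) and excludes h = 2.

If h ≥ 4, Black moves to a rank at least 3. The rook safely moves to (1,1), the knight guards it from (0,−1), and the king returns.

If h = 3, Black moves to (0,4), (2,2), (2,3) or (2,4). None of these squares is adjacent to the rook, so the knight can move to (−2,3) and look at (0,4).

- If Black is not there, the push has succeeded, and the king guards the rook from (0,1) in time.
- If he is there, he moves to file −1 or to (0,5). The rook safely moves to (1,3). Black's next move stays on a rank at least 4 and avoids (0,4), which the knight attacks. So he is not adjacent to the rook. The knight returns to (−1,1), and all other White men are below the rook. ∎

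**Corollary 13.** *With any of the armies in Lemma 12, White guarantees a win from a post.*

*Proof.* After gaining a rank, White moves the major piece 100 or 101 files towards the farther side edge. If his helper is a bishop, he chooses a square of its colour. Black needs more than 90 moves to get next to this square. Below the rank, a minor piece can advance two files per move, so it guards the square within 70 moves. Then the king follows, and White has a post again.

A post can advance only finitely often along one rank, and the rank can rise only finitely often. ∎

## 6 Arbitrary Armies vs. King

It remains to reach the positions of the previous sections, and to show which armies fail.

### 6.1 The standard board

**Theorem 14.** *On the 8×8 board, let Black's king start on E8. Let White's king and some of his seven pieces start on their squares of the classical initial position, with no other men on the board.*

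1. *If White has a queen, a rook, both bishops, or a bishop and a knight, then he wins with probability one.*
2. *If he has exactly the two bishops and one knight, then he guarantees a win.*

*Proof.* After j moves, Black is on a rank at least 8−j. This makes all the following moves safe.

If White has a major piece, he moves it to the third rank, the king to E2, and the piece to E3. Lemma 11 applies.

Otherwise, suppose that he has a bishop and a knight.

- With the bishop on F1, the king walks via D2 and D3 to D4. The bishop moves to D3, and the knight to C3 or E2.
- With the bishop on C1, the king walks via E2 and E3 to E4. The bishop moves to E3, and the knight to D2 or F3.

These are positions of the scheme in Section 2, so Lemmas 4 and 1 apply.

Finally, let White have exactly the two bishops, or the two bishops and one knight. He plays C1–F4, F1–G2 and F4–H2. The first two moves occupy the diagonals x+y = 10 and x+y = 9 before Black can pass them. The third gives a high gate whose level 1 has seven squares. Corollaries 8 and 10 finish the proof. ∎

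### 6.2 Large boards

Fix an army, and let d be sufficiently large in terms of it. In a *distant start*, the board has n ≥ d, White's men are arranged in any way on the first rank, and Black's king is on a known, unattacked square of rank at least d.

**Lemma 15.** *From a distant start, bishops of both colours win with probability one. With a third minor piece, they guarantee a win.*

*Proof.* By symmetry, let Black start on a file x₀ > n/2. White brings the bishops to the files x₀−1 and x₀, both on rank 20 or both on rank 21. If the third piece is a bishop, he chooses the rank that gives the front bishop its colour.

This takes at most four moves. Their intermediate squares lie on the diagonals through the two targets, far from Black. The bishops now confine Black to the region above them, as in Figure 1. Using the lowest 18 ranks, White brings his king and the third piece behind the wall. He moves all spare pieces into a region of bounded size at the corner (1,1).

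If this gate is high, we are done by Corollary 8 or 10. Otherwise, its levels have more than n/2 squares, with at least 19 on each side of the gate.

Let m be a constant such that all spare pieces are within m−25 lanes of the long diagonal x = y. Call a gate *advanced* if it is at least m lanes from this diagonal and the cloud is on the side facing away from it.

As long as the gate is neither high nor advanced, White sweeps as in Section 3 or 4, with one change. Whenever he has to regroup, or has raised the wall, he applies Lemma 6 with a square 20 or 21 lanes from c in the direction of the long diagonal. As the gate is not advanced, sweeping also moves it towards this diagonal or keeps it within m+2 lanes of it. So it stays away from the ends of its levels, and all required squares exist.

With a third piece, Lemma 9 leads to a high or advanced gate after finitely many steps. Without one, Lemma 7 does so against every evasive strategy.

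At an advanced gate, White exchanges the roles of levels and lanes. The map [v,u] ↦ [u−1,v+1] turns the two bishops and the cloud into a gate again, with front and rear exchanged. The king, and the knight if there is one, first walk to squares that are behind both walls. The new gate is high, its level 1 has more than seven squares, and the spare pieces are at least 20 levels behind it.

If the third piece is a bishop, front and rear must keep their colours. So White instead moves the front bishop to [1,1] as in Case 2 of Lemma 9, and guards it with the third bishop from [−1,1]. The king walks to a negative lane behind the old wall. Now lanes 0 and 1 form a high wall, whose front bishop is guarded and far from both ends. White forms a gate as in the proof of Corollary 10.

With a third piece, Corollary 10 guarantees the win. Without one, the sweeps before and after the exchange form a single scheme. It has no evasive strategy, so Lemma 1 applies. ∎

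**Lemma 16.** *Let White have no major piece, and let all his bishops have the same colour. Then he cannot guarantee a win from a distant start.*

*Proof.* Say that the bishops are light, and let White have k knights. Put β = 18(k+1). We show that Black can stay unseen on dark squares forever.

Tile the board with 2×2 *blocks*, leaving out a rank and a file if n is odd. The blocks form a grid, whose side exceeds 4β² if d is large. Call the lower dark square of a block its *base*. In two diagonal moves, Black can go from a base to the same base or to the base of any horizontally or vertically adjacent block. He uses only the blocks involved.

Black first walks to a base. If d is large, White's king and knights remain out of reach for a long time. So Black can go on, unseen, to any of at least 4β²+β bases in the same number of moves.

Fix a deterministic White strategy, and consider the moves it makes while Black remains unseen. A *round* consists of two moves by each player. Let S be the set of blocks whose base Black can have reached unseen at the start of a round, and suppose that |S| ≥ 4β²+β.

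Call a block *touched* if one of its dark squares is attacked or occupied after one of White's two moves in this round. Only the king and the knights touch blocks, so at most β blocks are touched.

Choose 4β² untouched blocks of S. They meet at least 2β rows or at least 2β columns of the grid, and they fill none of them. Each such row or column therefore contains a further block adjacent to a chosen one. This gives at least 4β²+2β blocks, of which at least 4β²+β are untouched. Black can reach the base of each of these unseen.

By induction, Black can survive any number of rounds. König's lemma gives a sequence of moves that survives forever. ∎

**Theorem 17.** *For every army there is a constant d such that the following holds for every distant start.*

1. *If the army contains a queen, a rook, or bishops of both colours, then White wins with probability one. He also guarantees a win, except possibly if the army is a single queen, a single rook, one rook and one bishop, or just two bishops.*
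2. *With any other army, White cannot guarantee a win.*

*Proof.* Part 2 is Lemma 16, and Lemma 15 proves part 1 for armies without a major piece.

Let White have a major piece. He chooses a file that is within 30 files of his king, at least ten files from both side edges, and at least four files from Black's starting square. In two moves, the piece goes to rank 10 of this file. The king gets next to it on rank 9 within 30 further moves, long before Black can arrive.

This position is a post, and it also satisfies Lemma 11. So White wins with probability one. Unless his army is a single major piece, or one rook and one bishop, it contains one of the armies of Lemma 12. Then Corollary 13 guarantees the win. ∎

## 7 Final Comments and Open Questions

From the home squares, all four elementary mates of classical chess remain wins in the fog if White may randomize. From distant starts on large boards, we have determined for every army of three or more pieces whether it guarantees a win.

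We do not decide whether a single queen, a single rook, rook and bishop, or the bishop pair guarantee a win on large boards. The results of [6] for the queen and the rook use the size of the 8×8 board, so they do not settle the first two cases.

On the standard board, we do not know whether randomization is necessary for two bishops or for bishop and knight, and we make no claim about two knights. It would also be interesting to describe all starting positions from which these endgames are won. For example, our strategy for bishop and knight needs the king to reach the centre.

Finally, we have not tried to make the strategies fast. Under the fifty-move rule, the natural question is how large a winning probability White can secure.

## References

1. F. Berger, A. Gilbers, A. Grüne, R. Klein. How many lions are needed to clear a grid? *Algorithms* 2 (2009), 1069–1086.
2. N. Bertrand, B. Genest, H. Gimbert. Qualitative determinacy and decidability of stochastic games with signals. *Journal of the ACM* 64(5), 2017.
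3. P. Ciancarini, G. P. Favini. Playing the perfect Kriegspiel endgame. *Theoretical Computer Science* 411 (2010), 3563–3577.
4. T. S. Ferguson. Mate with bishop and knight in kriegspiel. *Theoretical Computer Science* 96 (1992), 389–403.
5. T. S. Ferguson. Mate with the two bishops in Kriegspiel. Technical report, UCLA, 1995.
6. M. Gehnen, J. Stannat. Endgames in Fog of War Chess. *13th International Conference on Fun with Algorithms (FUN 2026)*, LIPIcs 366, 21:1–21:20. Preprint: Fog of War Chess, arXiv:2601.18813.
7. V. Isler, S. Kannan, S. Khanna. Randomized pursuit-evasion with local visibility. *SIAM Journal on Discrete Mathematics* 20 (2006), 26–41.
8. B. H. Zhang, T. Sandholm. General search techniques without common knowledge for imperfect-information games, and application to superhuman Fog of War chess. arXiv:2506.01242, 2025.
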